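\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\e}{\mathfrak{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Exponential Convergence of the Deep Ritz Method for Planar Parametric $p$-Dirichlet Problems with Piecewise Constant Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
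\maketitle

\begin{abstract}
We consider the $p$-Dirichlet energy with natural boundary conditions on a planar polygon made of $N$ triangles, on each of which the coefficient and a load in divergence form are constant. The exponent, the vertices, the coefficients and the loads are parameters and vary in a compact, non-degenerate range. We prove that $\ReLU^2$-networks with $(N+\log(1/\varepsilon))^C$ weights approximate the parametric solution to accuracy $\varepsilon$ in the natural distance, averaged over any probability measure on the parameters. Hence, with exact integration and up to the optimization error, the Deep Ritz Method with $n\ge (N+1)^C$ weights converges like $2^{-n^{1/C}}$, where $C$ does not depend on $N$. No regularity of the solution is assumed, and its gradient may vanish. In contrast, for every $p\neq2$ we give a one-parameter family of loads on a square for which linear ansatz spaces converge at most algebraically.
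\end{abstract}

\section{Introduction}

This paper asks how fast the Deep Ritz Method of \citet{EY} can converge for families of $p$-Dirichlet problems under assumptions on the data alone. Given a polygon $\Omega\subset\R^2$ and $p\in(1,\infty)$, we look for a weak solution of
\begin{equation}\label{eq:pde}
\Div(\kappa|\nabla u|^{p-2}\nabla u-G)=0\quad\text{in }\Omega,\qquad
(\kappa|\nabla u|^{p-2}\nabla u-G)\cdot n=0\quad\text{on }\partial\Omega,
\end{equation}
that is, for a minimizer over $W^{1,p}(\Omega)$ of
\begin{equation}\label{eq:energy}
E(v):=\frac1p\int_\Omega\kappa|\nabla v|^p\dd x-\int_\Omega G\cdot\nabla v\dd x .
\end{equation}
The coefficient $\kappa>0$ and the load $G$ are constant on each element of a triangulation with $N$ triangles. Such loads describe fluxes through the boundary and sources on interior edges. As the triangulation is refined, they become dense among all right-hand sides of the Neumann problem.

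\paragraph{Parametric Problems}
We collect the exponent, the positions of all vertices, and the values of $\kappa$ and $G$ in a vector $y$. It ranges over a compact set $\Ps\subset\R^{d_\Ps}$ with $d_\Ps\le 9N+1$, specified in Section~\ref{sec:setting}. We write $\Omega_y$, $E_y$ and $u_y$ for the domain, the energy and the minimizer with mean zero. The parametric Deep Ritz Method uses one network $u_\theta(y,x)$ and a probability measure $\mu$ on $\Ps$. Its loss and its optimization error are
\begin{equation}\label{eq:loss}
\mathcal L(\theta):=\int_\Ps E_y(u_\theta(y,\cdot))\dd\mu(y),\qquad
\Delta(\theta):=\mathcal L(\theta)-\inf_{\theta'\in\Theta}\mathcal L(\theta').
\end{equation}

\paragraph{Moving Critical Points}
\citet{KZ} proved a C\'ea lemma for this method in the natural distance $\rho_y^2$, recalled in Section~\ref{sec:review}. For $p\ge2$ and $n$ weights, they deduced the rate $n^{-2(k-1)/(2+d_\Ps)}$ in the plane, provided that $(y,x)\mapsto u_y(x)$ has $k$ Sobolev derivatives. With many parameters, this is useful only if $k$ is large. However, for $p\ne2$ the equation degenerates where $\nabla u_y=0$. Solutions have limited smoothness at such points, and the points move with $y$. The same authors note that approximation by networks in the natural distance had not been studied.

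\subsection{Main Contribution and Related Work}

Our main result, Theorem~\ref{thm:main}, concerns the planar problems just described. For every $n\ge(N+1)^C$, it provides a fully connected $\ReLU^2$-architecture with at most $n$ weights such that, for every $\mu$ and every $\theta$,
\begin{equation}\label{eq:intro}
\int_\Ps\rho_y^2\big(u_\theta(y,\cdot),u_y\big)\dd\mu(y)\le C\big(\Delta(\theta)+2^{-n^{1/C}}\big).
\end{equation}
The constant $C$ depends only on a reference polygon and on the bounds that define $\Ps$. We draw attention to three points.
\begin{enumerate}[label=\textbf{\arabic*.}]
\item The rate is faster than every algebraic rate, although the solutions are in general not smooth. Nothing is assumed about the number, the order or the separation of their critical points.
\item The number of parameters enters the network size only polynomially. No decay of their influence is required.
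\item Linear methods cannot achieve \eqref{eq:intro}. By Theorem~\ref{thm:width}, for each $p\ne2$ there is a circle of loads on a fixed square for which every $n$-dimensional space has mean error at least $cn^{-\beta}$. For $p=2$, the same solutions span a space of dimension two.
\end{enumerate}

The proof has three parts. Section~\ref{sec:count} shows that the solution is, to $L$ digits, a non-degenerate polynomial or a constant near all but $CNL^5$ triangles of the infinite bisection hierarchy. Section~\ref{sec:algorithm} finds the relevant triangles, and so solves \eqref{eq:pde} to $L$ digits, in time polynomial in $N$ and $L$. Section~\ref{sec:rates} turns this algorithm into a network.

For linear elliptic problems, high parametric rates come from holomorphy or from small Kolmogorov widths; see \citet{CD}, \citet{KPRS} and \citet{MS}. Theorem~\ref{thm:width} rules out an exponential rate by this route. Exponential rates for a single function with prescribed singular points are due to \citet{MOPS} and \citet{OS}. Separations between networks and linear spaces are known for transport problems \citep{RVBP}. For the parametric $p$-Laplacian, \citet{CKK} analyze a residual loss and draw on the same Sobolev approximation theorem as \citet{KZ}. On the finite element side, \citet{AK} study $hp$-approximation, \citet{BDK} prove optimal algebraic rates for adaptive linear elements, and \citet{Loisel} solves a given discretization in time polynomial in its size. We know of no earlier bound for the degenerate parametric problem that is polynomial in the number of digits.

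Several of our tools are borrowed. The quasiregularity of the gradient of a planar $p$-harmonic function is due to \citet{BI} and \citet{Manfredi}, and our counting follows the classical length--area method. Analyticity is obtained with the parameter trick of \citet{Angenent} and \citet{EPS}. The algorithm adapts the localized upper bound of \citet{St07}, the shifted estimators of \citet{DK}, and the coefficient-dependent interpolation of \citet{BV}.

\section{Preliminaries}

\subsection{The parameter set}\label{sec:setting}

Fix a bounded, connected Lipschitz polygon $\widehat\Omega\subset\R^2$ and a number $\Lambda\ge2$. Let $\widehat\T_0$ be a conforming triangulation of $\widehat\Omega$ with $N$ triangles whose angles are at least $1/\Lambda$. A parameter $y$ consists of an exponent $p$, a point $x_z\in\R^2$ for each vertex $z$, and values $\kappa_K\in\R$, $G_K\in\R^2$ for each triangle $K$. Let $\Phi_y$ be the piecewise affine map with $\Phi_y(z)=x_z$. The set $\Ps$ consists of all $y$ such that
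\[
1+\Lambda^{-1}\le p\le\Lambda,\qquad \Lambda^{-1}\le\kappa_K\le\Lambda,\qquad |G_K|,|x_z|\le\Lambda,\qquad \Phi_y\text{ is $\Lambda$-bi-Lipschitz}.
\]
We put $\Omega_y:=\Phi_y(\widehat\Omega)$ and $\T_0:=\Phi_y(\widehat\T_0)$. The elements and vertices of $\T_0$ are called \emph{macro triangles} and \emph{macro vertices}.

Outside Section~\ref{sec:width}, the constants $c,C>0$ depend only on $\widehat\Omega$ and $\Lambda$, and $a\sim b$ means $ca\le b\le Ca$. Neighboring triangles have comparable diameters, so each macro triangle has diameter at least $c^N$. The integer $L\ge N+1$ always denotes the number of binary digits sought.

\subsection{Meshes and polynomials}

A \emph{mesh} is a conforming refinement of $\T_0$ by newest vertex bisection, started from a fixed compatible choice of refinement edges. Such a choice exists, and all meshes are uniformly shape regular. Bisecting a triangle of generation $j$ and restoring conformity creates at most $C(j+1)$ triangles, all of generation at most $j+1$; see \citet{BDD} and \citet{St08}.

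Let $\mathbb T$ be the set of all triangles of all meshes. For $T\in\mathbb T$, let $h_T$ be its diameter, $x_T$ its barycenter, and $K_T$ the macro triangle containing it. In a given mesh, $\omega_T$ is the union of the triangles that touch $T$, and $\omega_T'$ is the union of those among them that lie in $K_T$. We fix a constant $R_0$ such that $\omega_T\subset B_{R_0h_T}(x_T)$ in every mesh, and put
\[
U_T:=K_T\cap B_{R_0h_T}(x_T).
\]
The space of polynomials of degree at most $k$ is $\mathbb P_k$. On a triangle or an edge of diameter $h$, every $g\in\mathbb P_k$, $k\ge2$, satisfies the Markov and Nikolskii inequalities
\begin{equation}\label{eq:inverse}
\|\nabla g\|_\infty\le k^Ch^{-1}\|g\|_\infty,\qquad \|g\|_\infty\le k^C\fint|g| .
\end{equation}

\subsection{Neural networks}

We use fully connected feed-forward networks with activation $\ReLU^2(s)=s_+^2$. The space of all weights and biases of an architecture is $\Theta$. Since $s^2=s_+^2+(-s)_+^2$, such networks represent products and the identity exactly. Consequently, a program with at most $S$ inputs and $S$ steps, each an affine combination, a product or an application of $\ReLU^2$, is realized in one fixed architecture with $\dim\Theta=O(S^3)$.

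\section{Brief review of the natural distance}\label{sec:review}

Let $A(a):=|a|^{p-2}a$ and $F(a):=|a|^{(p-2)/2}a$ for $a\in\R^2$. The natural distance is
\[
\rho_y^2(v,w):=\|F(\nabla v)-F(\nabla w)\|_{L^2(\Omega_y)}^2 .
\]
For $\lambda,s\ge0$, we define the shifted functions
\[
\varphi_\lambda(s):=(\lambda+s)^{p-2}s^2,\qquad \varphi^*_\lambda(s):=(\lambda^{p-1}+s)^{p'-2}s^2 .
\]
They are increasing in $s$ and uniformly equivalent to convex functions of $s$. Multiplying $s$ or $\lambda$ by $t\ge1$ changes them by a factor of at most $t^C$.

\begin{lemma}\label{lem:shift}
For $a,b\in\R^2$, $\lambda,\nu,r,s\ge0$ and $\alpha\in(0,1]$, the following statements hold.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item $(A(a)-A(b))\cdot(a-b)\sim|F(a)-F(b)|^2\sim\varphi_{|a|}(|a-b|)$, and\\ $|A(a)-A(b)|\sim(|a|+|a-b|)^{p-2}|a-b|$.
\item $rs\le\alpha\varphi_\lambda(s)+C\alpha^{-C}\varphi_\lambda^*(r)$, and $\varphi^*_\lambda((\lambda+s)^{p-2}s)\sim\varphi_\lambda(s)$.
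\item $\varphi_{\lambda+\nu}(s)\le C(\varphi_\lambda(s)+\nu^p)$, and $\varphi^*_{\lambda+\nu}(r)\le C(\varphi^*_\lambda(r)+\nu^p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), see \citet{DE}. If $\nu\le\lambda+s$, then $\varphi_{\lambda+\nu}(s)\sim\varphi_\lambda(s)$. Otherwise $\varphi_{\lambda+\nu}(s)\le(2\nu)^p$. The second part of (iii) follows in the same way.
\end{proof}

By (i) and H\"older's inequality, $A\colon L^p\to L^{p'}$ and $F\colon L^p\to L^2$ are H\"older continuous on bounded sets.

\begin{proposition}\label{prop:basic}
For all $y\in\Ps$ and $v\in W^{1,p}(\Omega_y)$,
\begin{equation}\label{eq:twosided}
E_y(v)-E_y(u_y)\sim\rho_y^2(v,u_y),
\end{equation}
\begin{equation}\label{eq:meyers}
\|\nabla u_y\|_{L^{p+c}(\Omega_y)}\le C .
\end{equation}
\end{proposition}

\begin{proof}
For \eqref{eq:twosided}, see \citet[Lemma~16]{DK} or \citet[Section~4]{KZ}. The argument is pointwise, so the weight $\kappa$ does not affect it. Estimate \eqref{eq:meyers} is the Meyers estimate. It follows from the Caccioppoli and Sobolev--Poincar\'e inequalities and Gehring's lemma \citep[Chapter~6]{Giusti}, applied after pulling back to the fixed Lipschitz domain $\widehat\Omega$.
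\end{proof}

\section{Counting the Singular Triangles}\label{sec:count}

In this section and the next, we fix $y\in\Ps$ and drop it from the notation.

\begin{definition}\label{def:resolved}
Given a degree $k$, a triangle $T\in\mathbb T$ is \emph{resolved} if there are $g\in\mathbb P_k$ and $b\ge0$ with
\[
\|\nabla(u-g)\|_{L^p(U_T)}\le2^{-L},\qquad b/2\le|\nabla g|\le b\quad\text{on }U_T,
\]
where we require $b=0$ if $T$ contains a macro vertex.
\end{definition}

\begin{theorem}\label{thm:count}
There is an integer $C_0=C_0(\widehat\Omega,\Lambda)$ such that, for $k=C_0L$, at most $CNL^5$ triangles of $\mathbb T$ are unresolved.
\end{theorem}

The main difficulty lies at the macro edges. There the gradient can be nearly zero on one side and of order one on the other, so the ellipticity ratio across the edge is unbounded.

We first study a regularized local problem. Let $2\le q\le\Lambda+1$, $0<\delta\le\frac12$ and $A_\delta(a):=(\delta^2+|a|^2)^{(q-2)/2}a$. Write $B_r^\pm:=B_r(0)\cap\{\pm x_2>0\}$. Let $\kappa\sim1$ and $|G|,|H|\le C$ be constant on each of $B_4^\pm$. In the next three lemmas, $\xi$ is a vector field with
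\begin{equation}\label{eq:model}
\curl(\xi-H)=0,\qquad \Div(\kappa A_\delta(\xi)-G)=0\quad\text{in }B_4,\qquad \|\xi\|_{L^q(B_4)}\le C\delta^{-1}.
\end{equation}
The quantities that do not jump at the interface are the components of
\[
W=(\tau,J):=\Xi^\pm(\xi)\ \text{ on }B_4^\pm,\qquad \Xi^\pm(a):=\big(a_1-H_1^\pm,\ \kappa^\pm A_\delta(a)_2-G_2^\pm\big).
\]
The maps $\Xi^\pm$ are diffeomorphisms of $\R^2$. On a ball of radius $\delta^{-C}$, these maps, their inverses and their Jacobians are bounded by a power of $1/\delta$.

\begin{lemma}\label{lem:qr}
The map $\tau-iJ$ is quasiregular on $B_3$. The field $\xi$ is real analytic in $B_3^\pm$ and continuous up to the interface from either side. With $M:=\kappa DA_\delta(\xi)$, we have $\Div(M\nabla\tau)=0$ in $B_3$. Moreover, $\|\xi\|_{L^\infty(B_3)}+\|\nabla\tau\|_{L^2(B_3)}\le\delta^{-C}$, and
\begin{equation}\label{eq:qr}
|\nabla\tau|^2\sim|\nabla\xi|^2\sim-\det\nabla\xi\qquad\text{in }B_3^\pm .
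\end{equation}
\end{lemma}

\begin{proof}
Write $\xi-H=\nabla w$ and $\sigma:=\kappa A_\delta(\xi)-G=(-\partial_2\psi,\partial_1\psi)$, so that $W=(\partial_1w,\partial_1\psi)$. Let $D_h$ be the difference quotient in $x_1$, and put $a_h:=(\delta+|\xi|+|\xi(\cdot+he_1)|)^{q-2}$. The data do not depend on $x_1$. Testing $\Div D_h\sigma=0$ with $\zeta^2D_hw$, for a cut-off function $\zeta$, gives
\[
\int\zeta^2a_h|D_h\xi|^2\le C\int a_h|\nabla\zeta|^2|D_hw|^2\le\delta^{-C}.
\]
Since $|D_h\sigma|\le Ca_h|D_h\xi|$, the norms of $D_hw$ in $W^{1,2}(B_{7/2})$ and of $D_h\psi$ in $W^{1,1}(B_{7/2})$ are at most $\delta^{-C}$.

Both functions satisfy the maximum and minimum principles on discs. To see this, test $\Div D_h\sigma=0$ with a truncation of $D_hw$, test $\curl D_h\xi=0$ with a truncation of $D_h\psi$, and use the strict monotonicity of $A_\delta$. By Fubini's theorem, both are bounded by $\delta^{-C}$ on some circle of radius in $(3,\frac72)$, and hence inside it. Thus $W$ and $\xi$ are bounded by $\delta^{-C}$ on $B_3$.

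Now $\nabla\tau=\partial_1\xi$ and $\partial_1\sigma=M\nabla\tau$. This gives the equation for $\tau$, as well as $|\nabla J|=|M\nabla\tau|$ and $\det\nabla W=-M\nabla\tau\cdot\nabla\tau$. So $\tau-iJ$ is quasiregular, with a distortion that depends on $\delta$, and in particular continuous. Hence $w$ is a $C^1$ solution of an analytic elliptic equation in $B_3^\pm$, and is analytic there. Finally, $\nabla\xi$ is symmetric, $M:\nabla\xi=0$, and the eigenvalues of $M(x)$ have ratio at most $q-1$. This proves \eqref{eq:qr}.
\end{proof}

We use the quasiregularity of $W$ only qualitatively. By the Sto\"ilow factorization \citep[Chapter~5]{AIM}, $W$ is either constant, or open and subject to the argument principle.

\begin{lemma}[Logarithmic Energy Bound]\label{lem:log}
For every $a_0\in\R^2$,
\[
\int_{B_1^\pm}\frac{|\nabla\xi|^2}{\delta^2+|\xi-a_0|^2}\dd x\le C|\log\delta|^3 .
\]
\end{lemma}

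\begin{proof}
We may assume that $W$ is not constant. Put $\ell:=|\log\delta|$ and $\gamma:=\delta^{C_1}$. The constant $C_1$ is chosen at the end, and the exponents in the factors $\delta^{-C}$ below do not depend on it.

\textbf{Step I.} Let $|a|\le\delta^{-C}$ and $f:=|\nabla\xi|(\gamma^2+|\xi-a|^2)^{-1/2}$. In polar coordinates $(t,\phi)$ around $a$, consider the smooth one-form $\alpha:=\frac12\log(1+t^2/\gamma^2)\dd\phi$. Its differential is $(\gamma^2+t^2)^{-1}$ times the area form, and $|\alpha|\le C\ell(\gamma^2+t^2)^{-1/2}$ for $t\le\delta^{-C}$. For $\zeta\in C_c^\infty(B_3^\pm)$, Stokes' theorem and \eqref{eq:qr} give
\[
\int\zeta^2f^2\le C\Big|\int\zeta^2\,\xi^*\mathrm d\alpha\Big|\le C\ell\int|\zeta||\nabla\zeta|f .
\]
Hence $\int_Df\le C\ell\operatorname{diam}D$ for every disc $D$ with $2D\subset B_3^\pm$. Each layer $\{2^{-j-1}\le|x_2|\le2^{-j}\}$ of $B_2$ is covered by $C2^j$ such discs of diameter $c2^{-j}$, so it contributes at most $C\ell$ to $\int f$. By the Cauchy--Schwarz inequality, the strip $\{|x_2|\le\gamma^4\}$ contributes at most $\gamma\delta^{-C}$. Therefore
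\begin{equation}\label{eq:length}
\int_{B_2^\pm}f\dd x\le C\ell^2+\gamma\delta^{-C}.
\end{equation}

\textbf{Step II.} For $|z|\le\delta^{-C}$, let $\mathfrak n(z)$ be the number of solutions of $W=z$ in $B_1$, and put $a^\pm:=(\Xi^\pm)^{-1}(z)$. For almost all $r\in(1,2)$, the curve $W(\partial B_r)$ is rectifiable. If it misses $z$, then $\mathfrak n(z)$ is at most the modulus of its winding number around $z$.

On either half circle, the vectors $W-z$ and $\xi-a^\pm$ have the same first component. Where that component vanishes, their second components have the same sign. So they never point in opposite directions, and the increments of their arguments differ by less than $2\pi$. Averaging over $r$, we obtain for almost all $z$
\[
\mathfrak n(z)\le2+\sum_\pm\int_{B_2^\pm}\frac{|\nabla\xi|}{|\xi-a^\pm|}\dd x\le C\ell^2+\gamma\delta^{-C}+\mathfrak r(z).
\]
Here we used \eqref{eq:length}, and $\mathfrak r(z)$ is the part of the integrals where $|\xi-a^\pm|<\gamma$. By Fubini's theorem and the substitutions $z=\Xi^\pm(a^\pm)$, we have $\int\mathfrak r\dd z\le\gamma\delta^{-C}$.

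\textbf{Step III.} By \eqref{eq:qr} and the area formula, the integral in the lemma is at most
\[
C\int_{|a|\le\delta^{-C}}\frac{\mathfrak n(\Xi^\pm(a))}{\delta^2+|a-a_0|^2}\dd a\le C\ell^3+\gamma\delta^{-C}.
\]
We choose $C_1$ so that the last term is at most one.
\end{proof}

Let $a_*^\pm:=(\Xi^\pm)^{-1}(\Xi^\mp(0))$. This is the value of $\xi$ on one side of the interface when $\xi$ vanishes on the other. On $B_3^\pm$, we define
\begin{equation}\label{eq:density}
\mathcal D:=\frac{|\nabla\xi|^2}{\delta^2+|\xi|^2}+\frac{|\nabla\xi|^2}{\delta^2+|\xi-a_*^\pm|^2}.
\end{equation}

\begin{lemma}[Uniform Analyticity]\label{lem:analytic}
There are constants $\vartheta,r_0>0$, independent of $\delta$, with the following property. Suppose that $\int_{B_1^+\cup B_1^-}\mathcal D\le\vartheta^2$, and let $f$ be the restriction of $\xi$ or of $A_\delta(\xi)$ to one of the half discs. Then $f$ extends holomorphically to $\{x\in\mathbb C^2:|x|<r_0\}$ and satisfies $|f|\le C(\delta+|f(0)|)$ there.
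\end{lemma}

\begin{proof}
The monotonicity and growth of $A_\delta$ imply
\begin{equation}\label{eq:recover}
|a-a'|\le C|a_1-a_1'|+C\,\frac{|A_\delta(a)_2-A_\delta(a')_2|}{(\delta+|a|+|a'|)^{q-2}}\qquad(a,a'\in\R^2).
\end{equation}

\textbf{Step I: the side where $\xi$ is larger.} Choose $r\in(\frac34,1)$, and in each half disc a radial segment from $\partial B_{1/4}$ to $\partial B_r$, such that the integral of $\sqrt{\mathcal D}$ over $\partial B_r$ and the two segments is at most $C\vartheta$. Let $\xi_0^\pm$ be the one-sided values of $\xi$ at $(r,0)$. Put $(\tau_0,J_0):=W(r,0)$ and $\lambda^\pm:=\delta+|\xi_0^\pm|$. By symmetry, we may assume $s:=\lambda^+\le\lambda^-$.

Since $\Xi^-(\xi_0^-)-\Xi^-(a_*^-)=\Xi^+(\xi_0^+)-\Xi^+(0)$, estimate \eqref{eq:recover} gives $|\xi_0^--a_*^-|\le Cs$. We apply Gronwall's lemma along the chosen curves, using the first term of \eqref{eq:density} above the interface and the second term below it. This gives $|\xi-\xi_0^\pm|\le C\vartheta s$ on these curves. Therefore
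\[
|\tau-\tau_0|\le C\vartheta s,\qquad |J-J_0|\le C\vartheta s(\lambda^-)^{q-2}
\]
on $\partial B_r$. Since $W$ is open or constant, the same bounds hold in $B_r$. For small $\vartheta$, estimate \eqref{eq:recover} now yields
\begin{equation}\label{eq:stiff}
|\xi-\xi_0^-|\le C\vartheta s\quad\text{in }B_r^-,\qquad |\xi|\le2\lambda^-\quad\text{in }B_r^+ .
\end{equation}
For the second bound, we applied \eqref{eq:recover} to $\xi$ and $\xi_0^+$ at the points where $|\xi|\ge\lambda^-$.

\textbf{Step II: the other side.} By \eqref{eq:stiff}, the matrix $(\lambda^-)^{2-q}M$ is bounded in $B_r$ and uniformly positive in $B_r^-$. Let $\zeta\in C_c^\infty(B_r)$ be even in $x_2$, and let $t\in\R$. The equation for $\tau$ gives
\[
\int_{B_r^-}\zeta^2|\nabla\tau|^2\le C\int_{B_r}|\nabla\zeta|^2|\tau-t|^2 .
\]
Put $\tilde\tau(x):=\tau(x_1,-x_2)$. Then $\zeta^2(\tau-\tilde\tau)\in W_0^{1,2}(B_r^+)$, so
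\[
\int_{B_r^+}\zeta^2\dd\tau\wedge\mathrm d\xi_2=\int_{B_r^+}\zeta^2\dd\tilde\tau\wedge\mathrm d\xi_2-2\int_{B_r^+}\zeta(\tau-\tilde\tau)\dd\zeta\wedge\mathrm d\xi_2 .
\]
With \eqref{eq:qr} and Young's inequality, we obtain
\[
\int_{B_r}\zeta^2|\nabla\tau|^2\le C\int_{B_r}|\nabla\zeta|^2|\tau-t|^2 .
\]
The same inequality holds if $\zeta$ is supported in one half disc; in that case use $t$ in place of $\tilde\tau$. The Sobolev--Poincar\'e inequality and Gehring's lemma give a constant $\nu>2$ with $\|\nabla\tau\|_{L^\nu(B_{1/2})}\le C\vartheta s$. By \eqref{eq:qr}, Morrey's inequality and the bound on the segments,
\begin{equation}\label{eq:small}
\|\xi-\xi_0^\pm\|_{W^{1,\nu}(B_{1/2}^\pm)}\le C\vartheta s .
\end{equation}

\textbf{Step III: the tangential variable.} Let $v$ be the continuous function with $v(0)=0$ and $\nabla v=(\xi-\xi_0^\pm)/s$ in $B_{1/2}^\pm$. Put
\[
\mathcal A^\pm(a):=\frac{A_\delta(\xi_0^\pm+sa)-A_\delta(\xi_0^\pm)}{s(\lambda^\pm)^{q-2}},\qquad
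\beta:=\frac{\kappa^+(\lambda^+)^{q-2}}{\kappa^-(\lambda^-)^{q-2}}\in[0,C].
\]
The maps $\mathcal A^\pm$ are holomorphic and bounded on a fixed complex ball $\{|a|<c_0\}$. The matrices $M^\pm:=D\mathcal A^\pm(0)$ are symmetric and uniformly positive.

On the cylinder $Z:=(\R/2\pi\mathbb Z)\times(-1,1)$, let $X$ be the space of continuous functions that belong to $W^{2,\nu}$ on both halves and vanish on $\partial Z$. Let $Y:=L^\nu(Z)\times W^{1-1/\nu,\nu}(\{x_2=0\})$. Near $0\in X$, define
\[
\mathcal N(w):=\Big(\Div\mathcal A^\pm(\nabla w),\ \big(\beta\mathcal A^+(\nabla w)-\mathcal A^-(\nabla w)\big)_2\big|_{x_2=0}\Big)\in Y,
\]
where each term is evaluated on its own side.

The derivative $D\mathcal N(0)$ is an isomorphism for all positive definite $M^\pm$ and all $\beta\ge0$, including $\beta=0$. Indeed, solving the constant coefficient Dirichlet problems on the two halves reduces it to the Fourier multiplier
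\[
-\beta\sqrt{\det M^+}\,j\coth(\gamma^+j)-\sqrt{\det M^-}\,j\coth(\gamma^-j),\qquad \gamma^\pm:=\frac{\sqrt{\det M^\pm}}{M_{22}^\pm},\quad j\in\mathbb Z,
\]
on the interface, defined at $j=0$ by continuity. This symbol has no zeros, and it equals a multiple of $|j|$ up to an exponentially decaying term. Since $(M^+,M^-,\beta)$ lies in a compact set, the inverse of $D\mathcal N(0)$ is uniformly bounded.

Let $\tilde v$ be $v$ times a cut-off function in $C_c^\infty(B_{1/2})$ that equals one on $B_{1/4}$. By \eqref{eq:small} and \eqref{eq:model}, $\|\tilde v\|_X\le C\vartheta$ and $\mathcal N(\tilde v)$ vanishes on $B_{1/4}$. Choose $\zeta\in C_c^\infty(B_{1/4})$ with $\zeta=1$ on $B_{1/8}$, and put $\Psi_h(x):=x+h\zeta(x)e_1$. Define $\mathcal N_h$ by replacing $\nabla$ with $(D\Psi_h)^{-\top}\nabla$ everywhere in $\mathcal N$. For small real $h$,
\[
\mathcal N_h(\tilde v\circ\Psi_h)=\mathcal N(\tilde v)\circ\Psi_h=\mathcal N(\tilde v).
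\]
Since $W^{1,\nu}$ is a Banach algebra, $(h,w)\mapsto\mathcal N_h(w)$ is holomorphic and bounded on a fixed ball in $\mathbb C\times X_{\mathbb C}$. For small $\vartheta$, the implicit function theorem gives a unique small solution $w_h$ of $\mathcal N_h(w_h)=\mathcal N(\tilde v)$. It is holomorphic in $|h|<c$ and satisfies $\|w_h\|_X\le C\vartheta$. For real $h$, it equals $\tilde v\circ\Psi_h$. Thus, for $0<|x_2|<\frac18$, the map $x_1\mapsto\nabla v(x_1,x_2)$ is holomorphic and bounded by $C\vartheta$ in $|x_1|<c$.

\textbf{Step IV: the normal variable.} On each side, $U:=\nabla v$ solves a system $\partial_2U=\mathcal M^\pm(U)\partial_1U$. After decreasing $c_0$, the matrix $\mathcal M^\pm$ is holomorphic and bounded for $|U|<c_0$. We apply the Cauchy--Kovalevskaya theorem with the data from Step III on the line $x_2=\pm r_0$. For a small constant $r_0$, it gives a holomorphic solution with $|U|<c_0$ on the complex ball of radius $2r_0$ around $(0,\pm r_0)$. This solution extends $\nabla v$, because $\nabla v$ is analytic off the interface.

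So $\xi$ extends from each side to $\{|x|<r_0\}$ with $|\xi-\xi_0^\pm|\le c_0\lambda^\pm$. There $|\xi|\le C\lambda^\pm$ and $|A_\delta(\xi)|\le C(\lambda^\pm)^{q-1}$. By \eqref{eq:small}, $\lambda^\pm\sim\delta+|\xi(0)|$ for the one-sided value at the origin. The asserted bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $q:=\max\{p,p'\}$ and $\delta:=2^{-C_0L}$.

\textbf{Step I: regularization.} If $p\ge2$, let $u^\delta$ minimize \eqref{eq:energy} with $|\nabla v|^p$ replaced by $(\delta^2+|\nabla v|^2)^{p/2}$, and put $\xi:=\nabla u^\delta$. If $p<2$, let $z$ minimize $\int\kappa^{1-q}(\delta^2+|z|^2)^{q/2}$ subject to $\int(z-G)\cdot\nabla v=0$ for all $v\in W^{1,p}(\Omega)$. Then $\kappa^{1-q}A_\delta(z)=\nabla u^\delta$ for some $u^\delta\in W^{1,p}(\Omega)$, and we put $\xi:=z^\perp$.

In both cases, $\xi$ solves the equations in \eqref{eq:model}. The data $(\kappa,G,H)$ there are $(\kappa,G,0)$ in the first case and $(\kappa^{1-q},0,G^\perp)$ in the second. For $\delta=0$, the construction returns $u$ and a field $\xi^0$. Since $|A_\delta(a)-A_0(a)|\le C\delta(\delta+|a|)^{q-2}$, monotonicity gives $\|\xi-\xi^0\|_{L^q}^{q-1}\le C\delta$. Hence
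\begin{equation}\label{eq:reg}
\|\xi\|_{L^q(\Omega)}\le C,\qquad \|\nabla(u-u^\delta)\|_{L^p(\Omega)}\le C\delta^c .
\end{equation}

\textbf{Step II: the total energy.} Let $K$ be a macro triangle. A disc $B$ is a \emph{model disc} for $K$ in either of two cases. The first is $4B\subset K$. The second is that $B$ is centered on an edge of $K$, one half of $4B$ lies in $K$, and the other half lies in the neighbor of $K$ if there is one. At a boundary edge, we extend $u^\delta$ and the data by reflection, which the natural boundary condition permits. After a similarity, every model disc of radius at least $c\delta$ gives an instance of \eqref{eq:model}.

The points $a_*^\pm$ depend only on the edge, and they are zero for discs inside $K$. Let $\mathcal D_K$ be the sum of the four densities \eqref{eq:density} that arise on $K$. Let $K_\delta$ be the set of points of $K$ at distance at least $\delta$ from its vertices. It is covered by $C|\log\delta|$ model discs of radius at least $c\delta$. The integral in Lemma~\ref{lem:log} is invariant under similarities, so
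\begin{equation}\label{eq:total}
\int_{K_\delta}\mathcal D_K\dd x\le C|\log\delta|^4 .
\end{equation}

\textbf{Step III: counting.} If $h_T\le\delta$ and $C_0$ is large, then $T$ is resolved with $g=0$, by \eqref{eq:meyers}. So only $CL$ generations matter. Fix one generation and one macro triangle $K$, and let $c_1>0$ be a small constant.

Apart from at most $C$ triangles close to the vertices of $K$, each $T\subset K$ of this generation has a model disc $B$ with radius in $[h_T,Ch_T]$ and $U_T\subset c_1B$. We center $B$ at $x_T$ if $T$ is far from $\partial K$, and at the nearest point of $\partial K$ otherwise. These discs have bounded overlap. If $h_T>\delta$, they stay at distance $\delta$ from the vertices of $K$ and of the neighbor involved. By \eqref{eq:total}, all but $CL^4$ of them satisfy the hypothesis of Lemma~\ref{lem:analytic}.

Consider a triangle whose disc satisfies it. Let $b_0$ be the modulus of $\nabla u^\delta|_K$ at the center of $B$. Then $\nabla u^\delta|_K$ is holomorphic and bounded by $C(\delta+b_0)$ on the complexification of $r_0B$. If $b_0\le\delta$, then $T$ is resolved with $g=0$, by \eqref{eq:reg}. Otherwise, let $g$ be the Taylor polynomial of $u^\delta|_K$ of degree $k$ at the center. For $c_1$ small, Cauchy's estimates give
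\[
\tfrac23b_0\le|\nabla g|,|\nabla u^\delta|\le\tfrac43b_0,\qquad |\nabla(u^\delta-g)|\le2^{-k}b_0\qquad\text{on }U_T .
\]
Hence $\|\nabla(u-g)\|_{L^p(U_T)}\le C(2^{-k}+\delta^c)\le2^{-L}$ for large $C_0$, and $T$ is resolved. Summing over generations and macro triangles proves the theorem.
\end{proof}

\section{Locating the Singular Triangles}\label{sec:algorithm}

Theorem~\ref{thm:count} does not say where the unresolved triangles are. A parametric network has to compute this information from $y$.

\begin{theorem}\label{thm:algorithm}
There is a deterministic algorithm with the following property. Given $\T_0$ with its refinement edges, a rational $y\in\Ps$ and $L\ge N+1$, it returns a mesh with at most $L^C$ triangles and a continuous piecewise polynomial $v$ of degree at most $CL$, with dyadic Bernstein coefficients, such that $\rho_y^2(v,u_y)\le2^{-L}$. Its running time is polynomial in $L$ and in the length of the input.
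\end{theorem}

In this section, $k:=C_0L$. The letter $P$ denotes positive numbers bounded by $L^C$, and $\e$ denotes numbers of modulus at most $L^C2^{-cL}$. Both may change from line to line, but these bounds never depend on the mesh. We write $V(\T)$ for the continuous piecewise $\mathbb P_k$ functions on a mesh $\T$, and $\sigma:=\kappa A(\nabla u)-G$.

\paragraph{The discrete problem.}
Let $m:=C_2kL$ with a large integer $C_2$. Let $Q_T$ be a collapsed Gauss rule on $T$ that is exact on $\mathbb P_{2m}$; its weights are positive. Let $\Pi_T$ be the $Q_T$-orthogonal projection onto $\mathbb P_m$, the hyperinterpolation operator of \citet{Sloan}. By \eqref{eq:inverse}, its norm on $C(T)$ is at most $P$. For $g\in\mathbb P_k$, we define the discrete flux
\[
S(g):=\Pi_T(\kappa A(\nabla g))-G\qquad\text{on }T .
\]
If $\lambda/8\le|\nabla g|\le\lambda$ on $T$, then
\begin{equation}\label{eq:consistent}
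\|S(g)+G-\kappa A(\nabla g)\|_{L^\infty(T)}\le\e\,\lambda^{p-1}.
\end{equation}
To see this for $\lambda>0$, truncate the binomial series of $(1-t)^{(p-2)/2}$ after $CL$ terms and insert $t=1-|\nabla g|^2/\lambda^2\le\frac{63}{64}$.

For $g\in\mathbb P_k$ and $b\ge0$, we also have
\begin{equation}\label{eq:norms}
|T|\,\varphi_b(\|\nabla g\|_{L^\infty(T)})\le P\min\Big\{\int_T\varphi_b(|\nabla g|),\ Q_T\big[\varphi_b(|\nabla g|)\big]\Big\}.
\end{equation}
Indeed, both measures have mass $|T|$, and both give $|\nabla g|^2$ an integral of at least $|T|\|\nabla g\|_\infty^2/P$. So both give mass at least $|T|/(2P)$ to the set where $|\nabla g|^2\ge\|\nabla g\|_\infty^2/(2P)$.

We call $v\in V(\T)$ a \emph{discrete solution} if
\begin{equation}\label{eq:discrete}
\Big|\int_\Omega S(v)\cdot\nabla w\dd x\Big|\le2^{-L}\|\nabla w\|_{L^p(\Omega)}\qquad\text{for all }w\in V(\T).
\end{equation}
Put $\lambda_T:=\max_{\omega_T'}|\nabla v|$. Testing with $w=v$ and using \eqref{eq:norms} with $b=0$ gives
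\begin{equation}\label{eq:apriori}
\sum_{T\in\T}|T|\lambda_T^p\le P,\qquad \|S(v)\|_{L^\infty(T)}\le P|T|^{-1/p'} .
\end{equation}

\paragraph{The indicators.}
We label each $T\in\T$ as \emph{calm} or \emph{rough}, in any way that obeys the following rules. Triangles containing a macro vertex are rough. All other rough triangles satisfy $\min_{\omega_T'}|\nabla v|\le\lambda_T/4$. Calm triangles satisfy $\min_{\omega_T'}|\nabla v|\ge\lambda_T/8$.

Let $R_T:=h_T\|\Div S(v)\|_{L^\infty(T)}$. For an edge $E$, let $R_E$ be the maximum modulus of the jump of $S(v)\cdot n$ across $E$, where $S(v):=0$ outside $\Omega$. We define
\[
\eta_T:=|T|\Big(\varphi^*_{\lambda_T}(R_T)+\sum_{E\subset\partial T}\ \min_{T'\supset E}\varphi^*_{\lambda_{T'}}(R_E)+\mathbf 1_{\{T\text{ rough}\}}\lambda_T^p\Big).
\]
Let $\Bad_0$ be the set of unresolved triangles of $\T$. Let $\Bad_{j+1}$ consist of the triangles of $\T$ that touch a triangle of $\Bad_j$. By Theorem~\ref{thm:count}, $\#\Bad_2\le P$.

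\begin{lemma}[Localized Two-Sided Estimate]\label{lem:local}
Let $v$ be a discrete solution and $\rho^2:=\rho_y^2(v,u)$. With $\max\emptyset:=0$,
\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item $\displaystyle\sum_{T\notin\Bad_1}\eta_T\le P\rho^2+\e\,\#\T$,
\item $\displaystyle\rho^2\le P\max_{T\in\Bad_2}\eta_T+\e\,\#\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho^2(\omega)$ for the contribution of a set $\omega$ to $\rho^2$. If $T$ is resolved, with $g$ and $b$ as in Definition~\ref{def:resolved}, then \eqref{eq:consistent} and the H\"older continuity of $A$ and $F$ give
\begin{equation}\label{eq:resolved}
\|F(\nabla u)-F(\nabla g)\|_{L^2(U_T)}+\|S(g)-\sigma\|_{L^{p'}(T)}\le\e .
\end{equation}

\textbf{ad (i).} Let $T$ be resolved, and put $s:=\|\nabla(v-g)\|_{L^\infty(\omega_T')}$. Then $\lambda_T+s\sim b+s$. By \eqref{eq:norms}, \eqref{eq:resolved} and Lemma~\ref{lem:shift}(i),
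\[
|T|\varphi_b(s)\le P\rho^2(\omega_T)+\e .
\]
If $T$ is rough, then $b=0$ or $b/2-s\le(b+s)/4$. In both cases $b\le5s$, so $\lambda_T^p\le C\varphi_b(s)$.

Next, put $r_T:=\fint_T|S(v)-\sigma|$. The bound on $\Pi_T$ and \eqref{eq:resolved} give $r_T\le P(\lambda_T+s)^{p-2}s+\e|T|^{-1/p'}$. By Lemma~\ref{lem:shift}(ii) and \eqref{eq:apriori},
\[
|T|\varphi^*_{\lambda_T}(r_T)\le P\rho^2(\omega_T)+\e .
\]
Finally, $\int\sigma\cdot\nabla w=0$ for all $w\in W^{1,p}(\Omega)$. First take for $w$ the element bubble times $\Div S(v)$. Then take the edge bubble times the jump, written as a polynomial in one barycentric coordinate of the edge. Integration by parts and \eqref{eq:inverse} give
\[
R_T\le Pr_T,\qquad R_E\le P\max_{T'\supset E}r_{T'} .
\]
For $T\notin\Bad_1$, all triangles in $\omega_T$ are resolved. We bound each minimum in $\eta_T$ by the entry of the triangle $T'$ with the larger $r_{T'}$. This gives $\eta_T\le P\sum_{T'\subset\omega_T}\rho^2(\omega_{T'})+\e$, and (i) follows by summation.

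\textbf{ad (ii).} Put $e:=v-u$, $t:=2^{-L}+\max_{\Bad_2}\eta_T$ and $I_T:=\int_T(S(v)-\sigma)\cdot\nabla e$.

\textbf{Step I: monotonicity.} If $T$ is resolved, then \eqref{eq:apriori}, \eqref{eq:resolved} and \eqref{eq:norms} yield
\[
I_T=Q_T\big[\kappa(A(\nabla v)-A(\nabla g))\cdot\nabla(v-g)\big]+\e\ge P^{-1}\rho^2(T)-\e .
\]
If $T\in\Bad_0$, we use instead
\[
I_T\ge c\rho^2(T)-\int_T|S(v)+G-\kappa A(\nabla v)|\,|\nabla e| .
\]
For calm $T$, the last integral is $\e$, by \eqref{eq:consistent} and \eqref{eq:apriori}. For rough $T$, it is at most $P\lambda_T^{p-1}\int_T|\nabla e|$. By Lemma~\ref{lem:shift}(ii) with shift $|\nabla v|$, this is at most $\frac c2\rho^2(T)+P|T|\lambda_T^p$, and $|T|\lambda_T^p\le t$. Summing over $T$, we obtain a number $P_0\le L^C$ with
\begin{equation}\label{eq:mono}
\rho^2\le P_0\int_\Omega S(v)\cdot\nabla e\dd x+Pt+\e\,\#\T .
\end{equation}

\textbf{Step II: interpolation.} Let $e_T\in\mathbb P_k$ minimize $\fint_T|\nabla(e-e_T)|$, and give it the same mean on $T$ as $e$. Call the minimum $d_T$. Then $d_T\le\fint_T|\nabla e|$, and $d_T\le2^{-L}|T|^{-1/p}$ if $T$ is resolved. The Poincar\'e and trace inequalities give $\fint_T|e-e_T|+\fint_{\partial T}|e-e_T|\le Ch_Td_T$. By \eqref{eq:inverse}, $|e_T-e_{T'}|\le Ph_T(d_T+d_{T'})$ on a common edge of $T$ and $T'$.

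Put $\bar\lambda_T:=\lambda_T+(t/|T|)^{1/p}$. For each vertex or edge $f$, let $T_f$ be a triangle containing $f$ for which $\bar\lambda_{T_f}^{\,p-2}$ is largest. We define $w\in V(\T)$ in three stages. At a vertex $z$, it equals $e_{T_z}(z)$. On an edge $E$, it equals $e_{T_E}$ plus the affine function that corrects the values at the endpoints. In $T$, it equals $e_T$ plus a polynomial extension of $(w-e_T)|_{\partial T}$. This extension costs a factor $P$ in the maximum norm: subtract the affine interpolant, factor out the bubble on each edge, and use \eqref{eq:inverse}.

For each vertex $z$ of $T$, choose a chain of edge-adjacent triangles around $z$ that leads from $T$ to $T_z$. Let $\mathcal S_T$ consist of these chains and the triangles $T_E$, $E\subset\partial T$. Then
\begin{equation}\label{eq:interp}
\fint_T|e-w|+\fint_{\partial T}|e-w|\le Ph_T\sum_{T'\in\mathcal S_T}d_{T'},\qquad \|\nabla w\|_{L^p(\Omega)}\le P .
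\end{equation}
For $T\in\Bad_1$, we claim that the chains can be chosen so that
\begin{equation}\label{eq:quasi}
\varphi_{\bar\lambda_T}\le C\varphi_{\bar\lambda_{T'}}\qquad\text{for all }T'\in\mathcal S_T .
\end{equation}
All triangles $T'$ around a vertex $z$ of $T$ belong to $\Bad_2$. If $T'$ is rough, then $\bar\lambda_{T'}\sim(t/|T|)^{1/p}$. If $T'$ is calm, then $\lambda_{T'}\le8\lambda_{T''}$ for each $T''\ni z$ in the same macro triangle. So the values $\bar\lambda$ around $z$ are comparable within each macro triangle.

If $z$ is a macro vertex, then all triangles around it are rough, and any chain will do. Otherwise, $z$ lies in at most two macro triangles, and we take a chain inside $K_T\cup K_{T_z}$. In either case $\bar\lambda_{T'}^{\,p-2}\ge c\bar\lambda_T^{\,p-2}$ for $T'\in\mathcal S_T$. Since $((\bar\lambda_{T'}+s)/(\bar\lambda_T+s))^{p-2}$ lies between $1$ and $(\bar\lambda_{T'}/\bar\lambda_T)^{p-2}$, this proves \eqref{eq:quasi}.

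\textbf{Step III: the residual.} Assign each edge to a triangle that attains the minimum in the definition of $\eta_T$. Let $\bar R_T$ be the largest of $R_T$ and the numbers $R_E$ assigned to $T$. By \eqref{eq:discrete}, integration by parts and \eqref{eq:interp},
\[
\int_\Omega S(v)\cdot\nabla e=\int_\Omega S(v)\cdot\nabla(e-w)+\e\le\sum_{T\in\T}\ \sum_{T'\in\mathcal S_T}P|T|\bar R_Td_{T'}+\e .
\]
For $T\notin\Bad_1$, each term is $\e$, because $T'$ is resolved and $\bar R_T\le P|T|^{-1/p'}$.

Let $T\in\Bad_1$ and $T'\in\mathcal S_T$. On $T'$, we have $\bar\lambda_{T'}\sim|\nabla v|+(t/|T'|)^{1/p}$. Jensen's inequality and Lemma~\ref{lem:shift}(iii) therefore give
\[
|T'|\varphi_{\bar\lambda_{T'}}(d_{T'})\le C\big(\rho^2(T')+t\big),\qquad |T|\varphi^*_{\bar\lambda_T}(\bar R_T)\le Ct .
\]
By Lemma~\ref{lem:shift}(ii) and \eqref{eq:quasi}, the corresponding term is at most $\alpha\rho^2(T')+P\alpha^{-C}t$, for any $\alpha\in(0,1]$. There are at most $P$ such terms, and each $T'$ occurs in at most $C$ of them. We choose $\alpha=c/P_0$ and absorb the terms $\alpha\rho^2(T')$ in \eqref{eq:mono}.
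\end{proof}

\begin{remark}
The error enters (i) and (ii) with the same power. The next proof depends on this, and it is the reason for working in the natural distance.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Let $n_0\le CNL^5$ be the bound from Theorem~\ref{thm:count}, and let $n_1\le L^C$ be chosen below. Starting from $\T_0$, we perform $n_0+1$ rounds of the following steps.
\begin{enumerate}
\item Compute a discrete solution, the labels, and numbers $\tilde\eta_T$ with $|\tilde\eta_T-\eta_T|\le\eta_T/2+2^{-L}$.
\item Mark the $n_1$ triangles with the largest $\tilde\eta_T$, or all triangles if there are fewer.
\item Bisect every triangle within two layers of a marked one, and restore conformity.
\end{enumerate}
We return the discrete solution of a round in which $\max_T\tilde\eta_T$ is smallest. The largest generation grows by at most one per round. Hence all meshes have at most $N+C(n_0+1)^2n_1\le L^C$ triangles, each of diameter at least $2^{-L^C}$.

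\textbf{Step I: accuracy.} If a triangle of $\Bad_2$ is marked, then an unresolved triangle is bisected. This happens in at most $n_0$ rounds. Consider a round in which it does not happen, and put $\bar\eta:=\max_{\Bad_2}\eta_T$. If $\Bad_2\ne\emptyset$, then $n_1$ triangles outside $\Bad_2$ are marked, and each has $\eta_T\ge\bar\eta/3-2^{1-L}$. By Lemma~\ref{lem:local},
\[
n_1\bar\eta\le P\rho^2+\e\,\#\T\le P_1\bar\eta+\e\,\#\T ,
\]
where $P_1\le L^C$ does not depend on $n_1$. We choose $n_1\ge P_1+1$. Then $\bar\eta\le\e\,\#\T$, which also holds if $\Bad_2=\emptyset$. Applying Lemma~\ref{lem:local} again, all indicators of this round are at most $L^C2^{-cL}$. A bound of the same form holds for the indicators of the returned round and, by Lemma~\ref{lem:local}(ii), for its error. Running the algorithm with $CL$ in place of $L$ gives the error $2^{-L}$.

\textbf{Step II: running time.} The functional in \eqref{eq:discrete} is the derivative of the convex function
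\[
v\mapsto\sum_{T}Q_T\Big[\frac\kappa p|\nabla v|^p\Big]-\int_\Omega G\cdot\nabla v\dd x .
\]
We use Bernstein coordinates and fix the value at one vertex to be zero. There are at most $L^C$ coordinates, and their Euclidean norm is equivalent to $\|\nabla v\|_{L^p}$ up to a factor $2^{L^C}$. So the minimizer lies in a ball of radius $2^{L^C}$. On twice this ball, the derivative is H\"older continuous with exponent $\min\{1,p-1\}$ and a constant of the form $2^{L^C}$. Consequently, for a larger constant $C'$, every point of the ball whose value is within $2^{-L^{C'}}$ of the minimum satisfies \eqref{eq:discrete}.

Gauss nodes, Gauss weights and real powers are computable in time polynomial in the number of digits. The ellipsoid method minimizes a convex function with such an evaluation oracle over a ball, in time polynomial in the dimension, the logarithm of the radius and the number of digits \citep[Chapter~4]{GLS}. It therefore finds a dyadic discrete solution in polynomial time.

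Finally, by \eqref{eq:inverse}, sampling on a grid of width $h_T/P$ determines the maximum and the minimum modulus of each polynomial involved, up to any fixed fraction of the maximum. This suffices to compute the labels and the numbers $\tilde\eta_T$.
\end{proof}

\section{Error Decay Rates for Parametric Problems}\label{sec:rates}

\begin{theorem}[Exponential Convergence]\label{thm:main}
Let $\Ps$ be the set of planar problems \eqref{eq:pde} on $N$ triangles defined in Section~\ref{sec:setting}. There is a constant $C$, depending only on $\widehat\Omega$ and $\Lambda$, with the following property. For every integer $L\ge N+1$, there is a fully connected $\ReLU^2$-architecture with $\dim\Theta\le L^C$ such that, for every Borel probability measure $\mu$ on $\Ps$ and every $\theta\in\Theta$,
\[
\int_\Ps\rho_y^2\big(u_\theta(y,\cdot),u_y\big)\dd\mu(y)\le C\big(\Delta(\theta)+2^{-L}\big).
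\]
Here $\Delta(\theta)$ is the optimization error from \eqref{eq:loss}.
\end{theorem}

Taking $L=\lfloor n^{1/C}\rfloor$ gives \eqref{eq:intro}.

\begin{remark}[Sobolev Norms]
Lemma~\ref{lem:shift}(i) and H\"older's inequality give $\|\nabla(v-u_y)\|_{L^p}^p\le C(\rho_y^2+\rho_y)$, where $\rho_y=\rho_y(v,u_y)$. So, up to the optimization error, the mean error in the $W^{1,p}$-seminorm also decays exponentially in $L$.
\end{remark}

\begin{remark}[Scope]
The exponent $C$ is large, and we have not tried to optimize it. The depth grows with $L$, and the weights are not restricted in size. The theorem says nothing about quadrature or about the cost of making $\Delta(\theta)$ small. Our proof of Theorem~\ref{thm:count} does not cover volume sources or three space dimensions.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:twosided}, it suffices to find an architecture with
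\begin{equation}\label{eq:goal}
\inf_{\theta\in\Theta}\mathcal L(\theta)\le\int_\Ps E_y(u_y)\dd\mu(y)+C2^{-L}.
\end{equation}

\textbf{Step I: rounding.} Round every coordinate of $y$ \emph{upwards} to a multiple of $2^{-C_3L}$. Call the result $\tilde y$, and its exponent $\tilde p\ge p$. Recall that macro triangles have diameter at least $c^N$. For large $C_3$, the point $\tilde y$ is therefore admissible with $2\Lambda$ in place of $\Lambda$, and $\Psi:=\Phi_{\tilde y}\circ\Phi_y^{-1}$ satisfies $|D\Psi-I|\le2^{-L}$.

Let $\tilde v$ be the output of Theorem~\ref{thm:algorithm} for $\tilde y$, and put $v_y:=\tilde v\circ\Psi$. This function is a piecewise polynomial with the same Bernstein coefficients as $\tilde v$. We have
\begin{equation}\label{eq:round}
E_y(v_y)\le E_{\tilde y}(\tilde v)+C2^{-L}\le E_{\tilde y}(u_y\circ\Psi^{-1})+C2^{-L}\le E_y(u_y)+C2^{-L}.
\end{equation}
The first inequality uses $s^p/p\le s^{\tilde p}/\tilde p+1/p-1/\tilde p$ and $\|\nabla\tilde v\|_{L^{\tilde p}}\le C$. The second uses \eqref{eq:twosided}. The third uses $|s^{\tilde p}-s^p|\le C|\tilde p-p|(1+s^{p+c})$ and \eqref{eq:meyers}. The same comparison of energies shows that $y\mapsto F(\nabla u_y)\circ\Phi_y$ is continuous in $L^2(\widehat\Omega)$, so all integrands over $\Ps$ are measurable.

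\textbf{Step II: computing the coefficients.} The binary digits of $\tilde y$ are obtained from $y$ by $L^C$ affine steps and thresholds $\mathbf 1_{\{s>0\}}$. A polynomial time algorithm is computed by Boolean circuits of polynomial size \citep{PF}, and a NAND gate is the polynomial $1-ab$. So $L^C$ further steps produce the digits of the output.

Let $\boldsymbol\ell=\boldsymbol\ell(y,x)\in\R^{3N}$ list the barycentric coordinates of $x$ with respect to all macro triangles of $\Omega_y$. We arrange the output as a list of triangles $T_j$ of fixed length, padded by repetition. For each $j$, it contains an integer matrix $M_j$ such that $M_j\boldsymbol\ell$ gives the barycentric coordinates with respect to $T_j$. It also contains the dyadic coefficients of a homogeneous polynomial $g_j$ with $v_y=g_j(M_j\boldsymbol\ell)$ on $T_j$. All $g_j$ have one degree $k\le CL$, independent of $y$. In fixed point notation, these numbers are affine functions of the output digits.

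\textbf{Step III: evaluation.} Let $D(y)$ be the product of the squared areas of the macro triangles. Both $D$ and $D\boldsymbol\ell$ are polynomials in $(y,x)$ that can be computed in $L^C$ steps. For a large number $\Gamma$, and all $y\in\Ps$ and $x\in\Omega_y$,
\begin{equation}\label{eq:max}
D^kv_y(x)=\max_j\Big[g_j(M_jD\boldsymbol\ell)-\Gamma\sum_{i=1}^3\big(-(M_jD\boldsymbol\ell)_i\big)_+\Big].
\end{equation}
Indeed, the $j$th entry equals the left-hand side on $T_j$. Outside $T_j$, the difference $g_j(M_j\boldsymbol\ell)-v_y$ is at most a multiple of $\dist(x,T_j)$, while the sum is at least a positive multiple of this distance. One $\Gamma$ serves for all $y$, since there are only finitely many outputs and the maps $\Phi_y$ are uniformly bi-Lipschitz. The maximum is computed by $\max\{a,b\}=a+(b-a)_+$.

There is $P\le L^C$ such that $s:=2^{-P}D^k\in[2^{-2P},1]$. We multiply \eqref{eq:max} by $2^{-P}\prod_{i=0}^{j_0-1}(1+(1-s)^{2^i})$, where $j_0:=\lceil2P\rceil+L$. This takes $O(j_0)$ steps and gives $v_y':=(1-(1-s)^{2^{j_0}})v_y$. The factor differs from one by at most $2^{-L}$, so \eqref{eq:round} also holds for $v_y'$.

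\textbf{Step IV: the activation function.} For $0<h\le1$, replace each threshold and each positive part by
\[
\frac2{h^2}\big(s_+^2-2(s-\tfrac h2)_+^2+(s-h)_+^2\big)\qquad\text{and}\qquad\frac{(s+h)_+^2-s_+^2}{2h},
\]
respectively. This gives networks $u_{\theta_h}$ in one architecture with $\dim\Theta\le L^C$.

The approximate digits lie in $[0,1]$ and do not depend on $x$. The second function has derivative in $[0,1]$. So the results of all steps, and their $x$-gradients, are bounded uniformly in $(h,y,x)$. For fixed $y$, the digits are exact once $h$ is small. By induction over the steps, $u_{\theta_h}(y,\cdot)\to v_y'$ uniformly, and the gradients converge almost everywhere. Here we use that the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Dominated convergence gives $\mathcal L(\theta_h)\to\int E_y(v_y')\dd\mu$ as $h\to0$. This proves \eqref{eq:goal}.
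\end{proof}

\section{Comparison to Linear Methods}\label{sec:width}

We finally show that the convergence in Theorem~\ref{thm:main} requires a nonlinear ansatz class. Let $\Omega:=(-1,1)^2$ be cut into four triangles by its diagonals, and let $\kappa=1$. Put
\[
G_\phi:=\cos\phi\;e_1+\sin\phi\;G',\qquad
G'(x):=\begin{cases}\operatorname{sign}(x_1)\,e_1&\text{if }|x_1|>|x_2|,\\ -\operatorname{sign}(x_2)\,e_2&\text{if }|x_2|>|x_1|.\end{cases}
\]
Let $u_\phi$ be the minimizer of \eqref{eq:energy} with load $G_\phi$ and mean zero. This family is covered by Theorem~\ref{thm:main} with $N=4$. In this section, constants may depend on $p$ in any way.

\begin{theorem}\label{thm:width}
For every $p\in(1,\infty)\setminus\{2\}$, there are $c,\beta>0$ such that every linear subspace $V\subset L^1(\Omega)$ of dimension $n\ge1$ satisfies
\[
\int_0^{2\pi}\dist_{L^1(\Omega)}(u_\phi,V)\dd\phi\ge c\,n^{-\beta}.
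\]
\end{theorem}

\begin{remark}
The bound applies to finite elements on any fixed mesh, to reduced bases, to polynomial expansions in the parameter, and to operator networks with a linear decoder.
\end{remark}

\begin{proof}
We use three facts about planar $p$-harmonic functions. They satisfy interior $C^{1,\alpha}$ estimates. Their complex gradient is quasiregular \citep{BI,Manfredi}. For $p\ne2$, one that is non-constant and real analytic has no critical point \citep{Lewis}. It suffices to treat large $n$.

\textbf{Step I: a segment of critical points.} The field $G_\phi$ is divergence free in $\Omega$ and has a non-zero normal trace. So $u_\phi$ is $p$-harmonic and not constant. It is even in $x_2$, and $u_{\phi+\pi}=-u_\phi$. By monotonicity, $\phi\mapsto u_\phi$ is H\"older continuous in $W^{1,p}(\Omega)$, and hence continuous in $C^1_{\mathrm{loc}}(\Omega)$. Let $|t|<\frac12$ and $x_t:=(t,0)$. By the intermediate value theorem, $\partial_1u_\phi(x_t)=0$ for some $\phi$. We call this solution $v_t$. It satisfies $\nabla v_t(x_t)=0$.

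\textbf{Step II: the singularity.} By the Sto\"ilow factorization, $|\nabla v_t|$ is comparable near $x_t$ to a power of $|\chi-\chi(x_t)|$, where $\chi$ is quasiconformal. Such maps are locally quasisymmetric and have a H\"older continuous inverse \citep[Chapter~3]{AIM}. So there is an integer $\nu=\nu(t)$ such that, for $|x-x_t|\le1/\nu$ and $r\le1/\nu$,
\begin{equation}\label{eq:order}
|\nabla v_t(x)|\ge|x-x_t|^\nu,\qquad \sup_{B_{2r}(x_t)}|\nabla v_t|\le\nu\sup_{B_r(x_t)}|\nabla v_t| .
\end{equation}
We claim that there is $c_t>0$ with
\begin{equation}\label{eq:notpoly}
\inf_{g\in\mathbb P_{\nu+1}}\fint_{B_r(x_t)}|v_t-g|\dd x\ge c_t\,r^{\nu+1}\qquad\text{for all }r\le c_t .
\end{equation}
Otherwise, along a sequence $r\to0$, the functions $(v_t(x_t+r\,\cdot)-v_t(x_t))/(r\sup_{B_r(x_t)}|\nabla v_t|)$ converge in $C^1(\overline{B_1})$ to a polynomial. This polynomial is $p$-harmonic, is not constant, and has a critical point at the origin. That contradicts the theorem of Lewis.

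\textbf{Step III: almost biorthogonal functionals.} By countable subadditivity, there is a set of values $t$ with positive outer measure on which $\nu$ is constant and $c_t\ge c>0$. We may take its diameter to be at most $1/\nu$. It contains points $t_0,\dots,t_n$ at mutual distance at least $c/n$.

Let $r\le c$. By \eqref{eq:notpoly} and duality, there are functionals $\ell_i$ on $L^1(B_r(x_{t_i}))$ that vanish on $\mathbb P_{\nu+1}$ and satisfy $\ell_i(v_{t_i})=1$ and $\|\ell_i\|\le Cr^{-\nu-3}$.

For $j\ne i$, estimate \eqref{eq:order} gives $|\nabla v_{t_j}(x_{t_i})|\ge(c/n)^\nu$. By the $C^{1,\alpha}$ estimate, $\nabla v_{t_j}$ has small relative oscillation on a disc of radius $n^{-C}$ around $x_{t_i}$. On half of this disc, Schauder estimates bound the derivatives of $v_{t_j}$ of order $\nu+2$ by a power of $n$. For $r$ below the radius of the smaller disc, Taylor's formula gives $|\ell_i(v_{t_j})|\le n^Cr$. We choose $r=n^{-C'}$ so that this is at most $1/(4n+4)$.

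Let $w_j\in V$ be a best approximation of $v_{t_j}$. The matrix $(\ell_i(w_j))_{i,j=0}^n$ has rank at most $n$, so it is not strictly diagonally dominant. Hence $|\ell_i(v_{t_j}-w_j)|\ge1/(4n+4)$ for some $i$ and $j$. This means $\dist_{L^1}(u_\phi,V)\ge n^{-C}$ for some $\phi$. By H\"older continuity, half of this bound persists on an interval of angles whose length is a negative power of $n$. The theorem follows.
\end{proof}

\end{document}
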